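# Distributed Sensor Selection under Neighbor-Correlated Noise on Bounded-Degree Networks: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the sensors of a network can decide for themselves which of them to activate, so that an $n$-dimensional parameter is estimated within a mean squared error (MSE) target by as few sensors as possible. The noise is correlated between neighbors, the degrees are bounded, and the smallest eigenvalue of the noise correlation matrix is at least a fixed $\lambda\in(0,1)$. For network families closed under the removal of sensors, we prove that near-optimal local selection is possible if and only if the family is hyperfinite. On such families, which include planar networks and geometric networks of bounded density, a deterministic distributed algorithm activates at most $1+\epsilon$ times the minimum number of sensors plus $O_\epsilon(n)$. It exceeds the target by a factor of at most $1+\delta$. Each decision depends only on a short broadcast message and on the data within $O_\epsilon(1)+O(\log(1/\delta))$ hops. A strictly feasible target can be met exactly with a logarithmic number of hops. On any other family, for small $\epsilon$ and $\delta$, no fixed number of hops suffices, even if an all-knowing center broadcasts $o(m)$ bits to the $m$ sensors. For grids and planar networks and $\delta\le\epsilon$, the number of hops needed is $\Theta(1/\epsilon+\log(1/\delta))$.

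**Index Terms**

Correlated noise, distributed parameter estimation, hyperfinite networks, sensor selection.

## I. Introduction

We consider a network of sensors that take linear measurements of an unknown vector, and we look for the smallest subset that meets a given MSE target. Jamali-Rad, Simonetto, Ma and Leus [1] posed this problem in a distributed form. Each sensor knows its own regressor, its noise is correlated with that of its neighbors, and it must settle its own status. Their algorithm combines exchanges between neighbors with agreement on a small global variable, and converges to a neighborhood of the optimum of a convex surrogate. This leaves open how close such an architecture can come to the true minimum, and on which networks.

For uncorrelated noise, the relaxation of [2] can be rounded with a small loss once the budget is large compared with the dimension [3], [4]. Correlated noise is less well understood. The surrogate in [1] uses a submatrix of the inverse covariance, whereas the MSE involves the inverse of a submatrix, and it is shown in [5] that this is accurate only for weak correlation. Relaxations of the correct criterion appear in [5], [6], without an approximation guarantee. Centralized algorithms with guarantees for related selection problems exploit bounded bandwidth or a narrow tree decomposition [7]–[9], which a two-dimensional grid does not have. Without structure, sparse least squares is conditionally hard to approximate [10]. Other distributed methods solve a relaxation [11] or assume a submodular utility [12], and the MSE reduction is not submodular in general.

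Cutting a network into small pieces is a classical route to approximation schemes [13], including local ones [14], [15]. It does not apply directly here. The MSE constraint couples all the sensors, and a small relative error in the MSE can change the required number of sensors by an unbounded factor. Our contributions, all for bounded degrees and a fixed $\lambda$, are the following.

i) First, we give a distributed algorithm for networks that can be randomly cut into small pieces. It activates at most $(1+\epsilon)k^*+O_\epsilon(n)$ sensors, where $k^*$ is the true minimum. The correlation need not be weak, and a strictly feasible target is met exactly (Theorem 1). The key is to charge the cut correlations only to the *change* in the estimator, so that the error of cutting contracts from stage to stage.

ii) Second, we prove a converse for every single network. Any accurate local rule with a short broadcast message yields a partition of the network into small pieces (Theorem 2). No complexity assumption is used.

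iii) Further, we conclude that among families closed under the removal of sensors, the hyperfinite ones are exactly those that admit near-optimal local selection (Theorem 3).

iv) Finally, we determine the required number of hops on grids and planar networks up to a constant factor, for $\delta\le\epsilon$ (Theorem 4).

To our knowledge, Theorem 1 is the first guarantee for a distributed algorithm against the true optimum of this problem. The converse is related to a result of Hutchcroft, Rospuskova and Tamuz [16], who tie efficient local coordination in games to a similar geometric condition.

Section II states the problem. Section III presents the algorithm, and Section IV proves the lower bounds. Section V accounts for computation and communication, and Section VI concludes.

## II. Problem Definition

The sensors $V=\{1,\dots,m\}$, $m\ge2$, are the nodes of a graph $G$ with degrees at most $\Delta$. Sensor $i$ can measure $y_i=\mathbf a_i^T\mathbf x+\eta_i$, where $\mathbf x\in\mathbb R^n$. The matrix $\mathbf A$ has rows $\mathbf a_i^T$, and the zero-mean noise has covariance $\mathbf C$. After scaling each measurement, $\mathbf C$ has a unit diagonal. Throughout, we assume that

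$$C_{ij}=0\ \text{ if } i\ne j\text{ are not neighbors},\qquad \mathbf C\succeq\lambda\mathbf I. \tag{1}$$

The best linear unbiased estimator based on $S\subseteq V$ has

$$\mathrm{MSE}(S)=\mathrm{tr}\big((\mathbf A_S^T\mathbf C_S^{-1}\mathbf A_S)^{-1}\big),$$

where $\mathbf C_S$ is the principal submatrix on $S$. The value is infinite if $\mathbf A_S$ has rank less than $n$. Given $\gamma\ge\mathrm{MSE}(V)$, let $S^*$ be a smallest set with $\mathrm{MSE}(S^*)\le\gamma$, and let $k^*=|S^*|$. We seek $S$ with

$$\mathrm{MSE}(S)\le(1+\delta)\gamma,\qquad |S|\le(1+\epsilon)k^*+Kn, \tag{2}$$

where $K$ does not depend on $m$, $n$ or the data. The quantity $\chi=2+\gamma\|\mathbf A\|^2$ measures the dynamic range of an instance.

The *data* of sensor $i$ are $\mathbf a_i$ and row $i$ of $\mathbf C$. In an *$(R,B)$-scheme*, the status of each sensor is a function of $G$, of $\gamma$, of the data within $R$ hops, and of one common message of $B$ bits. The message may depend on the entire instance. A randomized scheme may also use shared random bits. Our lower bounds allow any message, whereas our algorithm computes its message in the network.

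A family of graphs is *hyperfinite* if for every $\zeta>0$ there is a $b$ such that each member with $m$ nodes falls into components of at most $b$ nodes after at most $\zeta m$ edges are deleted.

A graph is *$(\zeta,r)$-divisible* if it has a random partition into blocks of diameter at most $r$, measured in $G$, that cuts each edge with probability at most $\zeta$. Such blocks have at most $b=(\Delta+1)^r$ sensors. Three examples follow.

- For $d$-dimensional grids, randomly shifted cubes give $r=d\lceil1/\zeta\rceil$.
- For planar graphs, one can take $r=O(1/\zeta)$ [17].
- For sensors in $\mathbb R^d$ with links of length at most one and boundedly many sensors per unit cube, the components of randomly shifted cubes give $r=O(\zeta^{-d})$.

The next fact is known [18], [19]. We include the short weight-class argument.

**Proposition 1.** *Let $\mathcal G$ be a hyperfinite family with degrees at most $\Delta$, closed under deleting nodes. For every $\zeta\in(0,1)$ there is an $r$ such that all its members are $(\zeta,r)$-divisible.*

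*Proof:* By the minimax theorem, it suffices to treat nonnegative edge weights of total one, and to delete weight at most $\zeta$ so that the components are bounded. Put $\alpha=\zeta/(6\Delta)$ and $P=\lceil3/\zeta\rceil$. An edge has class $j$ if its weight lies in $(\alpha^{j+1},\alpha^j]$.

Delete the edges of weight zero, and all classes in the lightest residue modulo $P$. This costs at most $\zeta/3$. The other classes form groups of consecutive classes. Weights within a group differ by a factor of at most $\alpha^{-P}$, and weights in different groups by at least $1/\alpha$.

Next delete every edge that touches an edge of a heavier group. This costs at most $2\Delta\alpha=\zeta/3$ and makes the groups node-disjoint. A group with $e$ edges spans at most $2e$ nodes, which induce a member of $\mathcal G$. Hyperfiniteness with parameter $\zeta\alpha^P/6$ breaks it into bounded components at a cost of at most $\zeta/3$ of its weight. ■

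## III. Sensor Selection on Divisible Networks

In this section we replace $\mathbf A$ by $\sqrt\gamma\mathbf A$, so that $\gamma=1$. For $\mathbf X\in\mathbb R^{m\times n}$ we write $\|\mathbf X\|_{\mathbf C}^2=\mathrm{tr}(\mathbf X^T\mathbf C\mathbf X)$, and $\|\mathbf X\|_0$ for the number of nonzero rows.

### A. Centralized Optimization Problem

The estimator $\mathbf X^T\mathbf y$ is *unbiased* if $\mathbf A^T\mathbf X=\mathbf I$, and its MSE is then $\|\mathbf X\|_{\mathbf C}^2$. By the Gauss–Markov theorem, $\mathrm{MSE}(U)$ is the minimum of this quantity over unbiased $\mathbf X$ with rows supported on $U$. The minimizer $\mathbf Z_U$ is an orthogonal projection, so every such $\mathbf X$ satisfies

$$\|\mathbf X-\mathbf Z_U\|_{\mathbf C}^2=\|\mathbf X\|_{\mathbf C}^2-\mathrm{MSE}(U). \tag{3}$$

Fix $\theta\in(0,1/4]$, and put $\omega=\theta/18$ and $\zeta=\lambda\theta/(72\Delta)$. Suppose that $G$ is $(\zeta,r)$-divisible. By the Chernoff bound, there is a list of $J=\lceil(3/\zeta)\ln(\Delta m+1)\rceil$ partitions into blocks of diameter at most $r$ such that each edge is cut by at most $2\zeta J$ of them. The list depends only on $G$ and is fixed in advance.

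For a partition in the list, with $\mathbf e_i$ the standard basis vectors, define

$$\mathbf D=\sum_{ij\text{ cut}}|C_{ij}|\,(\mathbf e_i-\mathrm{sgn}(C_{ij})\mathbf e_j)(\mathbf e_i-\mathrm{sgn}(C_{ij})\mathbf e_j)^T,\qquad \hat{\mathbf C}=\mathbf C+\mathbf D.$$

Then $\hat{\mathbf C}$ is block diagonal, $0\preceq\mathbf D\preceq2\Delta\mathbf I$, and $\lambda\mathbf I\preceq\hat{\mathbf C}\preceq4\Delta\mathbf I$. The average of $\mathbf D$ over the list is at most $4\Delta\zeta\mathbf I\preceq\omega\mathbf C$.

Given a reference matrix $\mathbf Y$, we follow the majorization–minimization principle [20] and replace the MSE by

$$Q(\mathbf X)=\|\mathbf X\|_{\mathbf C}^2+\|\mathbf X-\mathbf Y\|_{\mathbf D+\omega\hat{\mathbf C}}^2. \tag{4}$$

The quadratic part of $Q$ is $(1+\omega)\hat{\mathbf C}$, so $Q$ is a sum of convex functions of the individual blocks. Its average $\bar Q$ over the list satisfies

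$$\bar Q(\mathbf X)\le\|\mathbf X\|_{\mathbf C}^2+3\omega\|\mathbf X-\mathbf Y\|_{\mathbf C}^2. \tag{5}$$

Our relaxed problem asks for a finitely supported *random* matrix $\mathbf X$ with

$$\mathbb E[\mathbf A^T\mathbf X]=\mathbf I,\qquad \mathbb E\,Q(\mathbf X)\le q,\qquad \mathbb E\|\mathbf X\|_0\le k. \tag{6}$$

The next proposition shows that passing to (6) contracts the errors in both the MSE and the number of sensors.

**Proposition 2.** *Let $\mathbf Z$ be unbiased and supported on $S$, with $\|\mathbf Z\|_{\mathbf C}^2\le1+\beta$ and $\|\mathbf Y-\mathbf Z\|_{\mathbf C}^2\le\beta$. Let $0\le\varsigma\le1-\mathrm{MSE}(V)$. Then, for some partition in the list, (6) is feasible with*

$$q=1+\theta\beta-\frac{\varsigma}{2m},\qquad k=k^*+\theta|S|+1.$$

*The conclusion also holds for $\mathbf Y=\mathbf 0$, $S=\emptyset$, $\beta=1$ and $\varsigma=0$.*

*Proof:* Put $U=S\cup S^*$ and $g=1-\mathrm{MSE}(U)\ge0$. By (3),

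$$\|\mathbf Z_{S^*}-\mathbf Z_U\|_{\mathbf C}^2\le g,\qquad \|\mathbf Z-\mathbf Z_U\|_{\mathbf C}^2\le g+\beta.$$

Hence both $\mathbf Z_{S^*}$ and $\mathbf Z_U$ are within squared distance $6(g+\beta)$ of $\mathbf Y$. Let $\mathbf X'$ equal $\mathbf Z_U$ with probability $\theta$, and $\mathbf Z_{S^*}$ otherwise. Then $\mathbb E\|\mathbf X'\|_0\le k^*+\theta|S|$, and (5) gives

$$\mathbb E\,\bar Q(\mathbf X')\le1-\theta g+18\omega(g+\beta)=1+\theta\beta.$$

Next put $g'=1-\mathrm{MSE}(V)\ge\varsigma$. By (3), $\|\mathbf Z_V-\mathbf Y\|_{\mathbf C}^2\le2g'+4\beta$, so

$$\bar Q(\mathbf Z_V)\le1-(1-6\omega)g'+12\omega\beta\le1+\theta\beta-\varsigma/2.$$

Let $\mathbf X$ equal $\mathbf Z_V$ with probability $1/m$, and $\mathbf X'$ otherwise. It satisfies (6) with $\bar Q$ in place of $Q$, and hence for at least one partition. For the last claim, take $\mathbf X=\mathbf Z_{S^*}$, for which $\bar Q\le1+3\omega$. ■

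### B. Distributed Algorithm

We solve (6) by dual decomposition. One sensor acts as a leader and broadcasts prices, each block answers with its best choice, and the answers are summed over the network. The resulting fractional solution is rounded with the help of $O(n)$ *anchor* sensors, which absorb the bias caused by rounding. The details are in Appendix A, where we prove the following.

**Proposition 3.** *Fix a partition in the list, a reference with $\|\mathbf Y\|_{\mathbf C}\le3$, numbers $q\le5/4$ and $\xi\in(0,1/4]$, and $k\in\{0,\dots,m\}$. There is a deterministic distributed procedure that either reports failure or returns a set $S'$ and an unbiased $\mathbf Z'$ supported on $S'$ with*

$$\|\mathbf Z'\|_{\mathbf C}^2\le q+\xi,\qquad |S'|\le k+K_\theta n,\qquad K_\theta=O\big(\Delta b^2/(\lambda\theta)\big).$$

*It does not fail if (6) is feasible. Moreover, there are a matrix $\mathbf Y'$ with $\|\mathbf Y'-\mathbf Z'\|_{\mathbf C}^2\le\xi$ and a message of $O(n^4\log m\,\log(m\chi/\xi))$ bits with the following property. From the message and the rows of $\mathbf A$, $\mathbf C$ and $\mathbf Y$ within $r+1$ hops, each sensor can compute its row of $\mathbf Y'$ and whether it belongs to $S'$.*

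We call the complete method LoSenSe, for local sensor selection. It runs several stages with small blocks and then one stage with large blocks.

**Algorithm 1** LoSenSe

**Input:** $\epsilon,\delta\in(0,1/2]$, and $\varsigma\in[0,1-\mathrm{MSE}(V)]$. The choice $\varsigma=0$ is always allowed.

**Initialization:** $\mathbf Y=\mathbf 0$, $S=\emptyset$, $\beta=1$, $T=\lceil\log_2(1/\delta)\rceil$.

**For** $t=1$ to $T+1$:

1. *Parameters:* If $t\le T$, set $\theta=1/4$ and $q=1+\theta\beta$. Otherwise set $\theta=\epsilon/2$ and $q=1+\theta\beta-\varsigma/(2m)$. Set $\xi=\theta\beta$.
2. *Search:* For each partition in the list for $\theta$, call Proposition 3 with $k=m$. If it succeeds, use bisection to find a successful $k$ such that $k=0$ or the call with $k-1$ fails.
3. *Update:* Among the successful calls take one with the smallest $S'$. Set $S=S'$, $\mathbf Y=\mathbf Y'$ and $\beta=\beta/2$.

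**Output:** The sensors in $S$ become active.

### C. Convergence Properties of LoSenSe

**Theorem 1.** *Assume (1) and degrees at most $\Delta$, and let $\epsilon,\delta\in(0,1/2]$. Suppose that $G$ is $(\lambda/(288\Delta),r_0)$-divisible and $(\lambda\epsilon/(144\Delta),r_1)$-divisible.*

(a) *LoSenSe returns a set satisfying (2). It is an $(R,B)$-scheme with*

$$R\le r_1+1+(r_0+1)\lceil\log_2(1/\delta)\rceil,\qquad B=O\big(n^4\log^3(m\chi/\delta)\big).$$

(b) *If $\mathrm{MSE}(V)\le(1-\varsigma)\gamma$ for a given $\varsigma>0$, then with $\delta=\varsigma/m$ its output satisfies $\mathrm{MSE}(S)\le\gamma$.*

*The constant $K$ and the constant in $B$ depend only on $\Delta,\lambda,\epsilon,r_0,r_1$.*

*Proof:* We show by induction that every stage starts in one of the two situations of Proposition 2. This holds initially, and in either situation $\|\mathbf Y\|_{\mathbf C}\le\sqrt2+1$.

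By Propositions 2 and 3, some partition succeeds at $k=m$ and at every integer $k\in[k^*+\theta|S|+1,\,m]$. The stage therefore returns

$$|S'|\le k^*+\theta|S|+2+K_\theta n,\qquad \|\mathbf Z'\|_{\mathbf C}^2\le1+2\theta\beta\le1+\beta/2. \tag{7}$$

Also $\|\mathbf Y'-\mathbf Z'\|_{\mathbf C}^2\le\beta/2$, which completes the induction.

After the first $T$ stages we have $\beta\le\delta$, and (7) gives $|S|\le\frac43(k^*+2+K_{1/4}n)$. The last stage has $\theta=\epsilon/2$, so it returns at most $(1+\epsilon)k^*+Kn$ sensors. Their MSE is at most

$$q+\xi\le1+\frac\delta2-\frac{\varsigma}{2m}.$$

This proves (2) and claim (b).

The final decisions depend only on the $T+1$ calls retained in step 3. Each adds $r_0+1$ hops, or $r_1+1$ in the last stage. Each also adds one message and the index of one partition. Summing gives the bounds on $R$ and $B$. ■

**Remark 1.** If $k^*\ge Kn/\epsilon$, part (b) gives a feasible set within a factor $1+2\epsilon$ of the minimum. This is the counterpart, for correlated noise, of the large-budget regime of [3], [4].

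## IV. Limits of Local Sensor Selection

All the instances in this section have $n=1$ and $\chi\le7$. We write $F(S)=1/\mathrm{MSE}(S)$.

### A. Arbitrary Networks

**Theorem 2.** *Let $\lambda,\epsilon\in(0,1)$, and let $G$ have degrees at most $\Delta$. Suppose that a randomized $(R,B)$-scheme achieves*

$$\mathrm{MSE}(S)\le(1+\epsilon)\gamma,\qquad |S|\le(1+\epsilon)k^*+\epsilon m$$

*with probability at least $1/2$ on every instance on $G$ that satisfies (1), $n=1$ and $\chi\le7$. If*

$$B+1+\log_2\big((m+1)(\Delta m+1)\big)<\frac{2\epsilon^2m}{(\Delta+1)^{2R+4}}, \tag{8}$$

*then $G$ has a partition into blocks of diameter at most $2R+2$ that cuts at most $12\Delta m\sqrt{\epsilon/(1-\lambda)}$ edges.*

*Proof:* We build instances with two complementary good solutions. A local rule must choose between them consistently, and its choices reveal a partition.

*Step 1: The instances.* Put $\mu=(1-\lambda)/(8\Delta)$. For $\mathbf s\in\{\pm1\}^V$ define

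$$\mathbf L=\sum_{\text{edges }ij}(\mathbf e_i-s_is_j\mathbf e_j)(\mathbf e_i-s_is_j\mathbf e_j)^T,\qquad \mathbf C^\circ=\mathbf I+4\mu\mathbf L,\qquad \mathbf a=\mathbf 1+2\mu\mathbf L\mathbf 1.$$

Here $0\preceq\mathbf L\preceq2\Delta\mathbf I$ and $1\le a_i\le3/2$. Scaling $\mathbf C^\circ$ to a unit diagonal does not change $F$. The scaled matrix has smallest eigenvalue at least $1/(1+4\mu\Delta)\ge\lambda$. The data of sensor $i$ depend only on the products $s_is_j$ over its edges.

Let $S^+$ be a largest one of the sets $\{i:s_i=1\}$ and $\{i:s_i=-1\}$, and put

$$1/\gamma=|S^+|+\mu\mathbf 1^T\mathbf L\mathbf 1.$$

Then $m/2\le1/\gamma\le5m/4$, so $\chi\le7$. As $\mathbf s$ varies, $\gamma$ takes at most $(m+1)(\Delta m+1)$ values.

We have $F(S)=\max(2\mathbf a^T\mathbf z-\mathbf z^T\mathbf C^\circ\mathbf z)$ over vectors $\mathbf z$ supported on $S$. Write $\mathbf z=\mathbf 1_S+\mathbf u$ and $\boldsymbol\sigma=2\mathbf 1_S-\mathbf 1$. Expanding gives

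$$2\mathbf a^T\mathbf z-\mathbf z^T\mathbf C^\circ\mathbf z=|S|+\mu\mathbf 1^T\mathbf L\mathbf 1-\mu\|\boldsymbol\sigma+2\mathbf u\|_{\mathbf L}^2-\|\mathbf u\|^2. \tag{9}$$

For $S=S^+$ and $\mathbf u=\mathbf 0$ the last two terms vanish. Hence $k^*\le|S^+|$.

For a general $S$, let $v$ count the edges with $\sigma_is_i\ne\sigma_js_j$. Then

$$4v=\|\boldsymbol\sigma\|_{\mathbf L}^2\le2\|\boldsymbol\sigma+2\mathbf u\|_{\mathbf L}^2+16\Delta\|\mathbf u\|^2.$$

Since $8\mu\Delta\le1$, (9) yields $F(S)\le|S|+\mu\mathbf 1^T\mathbf L\mathbf 1-2\mu v$. A successful output thus has

$$2\mu v\le|S|-|S^+|+\epsilon/\gamma\le4\epsilon m,\qquad\text{that is,}\qquad v\le\frac{16\Delta\epsilon m}{1-\lambda}.$$

*Step 2: Removing the message.* Let $\mathbf s$ be uniform. Fix the random bits so that the scheme succeeds for at least half of all $\mathbf s$.

Now freeze a value of the message and a value of $\gamma$, and apply the resulting local rules to every $\mathbf s$. The function $\phi_i(\mathbf s)=\sigma_is_i$ depends only on the signs within $R+1$ hops of $i$. It is odd, because the data are unchanged under $\mathbf s\mapsto-\mathbf s$. The count $v$ is the number of edges with $\phi_i\ne\phi_j$, and flipping one sign changes it by at most $(\Delta+1)^{R+2}$. McDiarmid's inequality [21] gives

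$$\Pr(v\le\mathbb Ev-\epsilon m)\le\exp\big(-2\epsilon^2m/(\Delta+1)^{2R+4}\big).$$

By (8), the sum of these bounds over all frozen values is less than $1/2$. Some frozen value must therefore have

$$\mathbb Ev\le\frac{17\Delta\epsilon m}{1-\lambda}. \tag{10}$$

*Step 3: The partition.* For this value, expand $\phi_i=\sum_I\hat\phi_i(I)\prod_{l\in I}s_l$. The numbers $\pi_i(I)=\hat\phi_i(I)^2$ form a probability distribution. Since $\phi_i$ is odd and local, $\pi_i$ is supported on nonempty sets within $R+1$ hops of $i$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\pi_i-\pi_j\|_1\le\|\phi_i-\phi_j\|_2\,\|\phi_i+\phi_j\|_2\le4\sqrt{\Pr(\phi_i\ne\phi_j)}.$$

We apply correlated sampling [22]. Draw independent uniform pairs $(I,u)\in2^V\times[0,1]$, and label sensor $i$ with the first $I$ for which $u<\pi_i(I)$. Sensors $i$ and $j$ receive the same label with probability at least

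$$\frac{\sum_I\min(\pi_i(I),\pi_j(I))}{\sum_I\max(\pi_i(I),\pi_j(I))}\ge1-\|\pi_i-\pi_j\|_1.$$

Sensors with a common label are within $2R+2$ hops of each other. There are at most $\Delta m/2$ edges, so the expected number of cut edges is at most $4\sqrt{(\Delta m/2)\,\mathbb Ev}$. By (10), this is within the claimed bound. ■

### B. Characterization of the Networks

**Theorem 3.** *Fix $\lambda\in(0,1)$ and assume (1). Let $\mathcal G$ be a family of graphs with degrees at most $\Delta$, closed under deleting nodes. The following are equivalent.*

(a) *$\mathcal G$ is hyperfinite.*

(b) *For all $\epsilon,\delta\in(0,1/2]$ there are $R$ and $K$ such that every graph in $\mathcal G$ has a deterministic $(R,B)$-scheme achieving (2) on all instances, with $B=O(n^4\log^3(m\chi/\delta))$.*

(c) *For every $\epsilon\in(0,1/2]$ there are $R$, $K$ and a function $B(m)=o(m)$ such that every graph in $\mathcal G$ has a randomized $(R,B(m))$-scheme achieving (2) with $\delta=\epsilon$, with probability at least $1/2$, on each instance with $n=1$ and $\chi\le7$.*

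*Proof:* Proposition 1 and Theorem 1 show that (a) implies (b), and (b) clearly implies (c).

Assume (c), and let $\zeta>0$. Choose $\epsilon$ with $12\Delta\sqrt{\epsilon/(1-\lambda)}\le\zeta$. For all $m$ beyond some $m_0$, we have $K\le\epsilon m$ and (8) holds. Theorem 2 then cuts at most $\zeta m$ edges and leaves components of at most $(\Delta+1)^{2R+2}$ nodes. Graphs with at most $m_0$ nodes need no cuts. ■

**Remark 2.** Since $\lambda$ may be arbitrarily close to one, the obstruction is present under arbitrarily weak correlation. On bounded-degree expanders, Theorem 2 shows that a sufficiently small fixed $\epsilon=\delta$ requires $R=\Omega(\log m)$, even with $B=\sqrt m$. The theorem covers the algorithms of [1] whenever their total number of communication rounds does not grow with $m$.

### C. Grids and Planar Networks

**Theorem 4.** *Fix $\lambda\in(0,1)$ and assume (1). Consider either the grids $\{1,\dots,\ell\}^d$ for a fixed $d$, or the planar graphs with degrees at most a fixed $\Delta\ge2$. There are constants $c_1,c_2>0$ such that the following hold for $0<\delta\le\epsilon\le1/2$.*

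(a) *LoSenSe achieves (2) with $R\le c_2(1/\epsilon+\log(1/\delta))$.*

(b) *Any schemes as in Theorem 3(c) that achieve (2) for these $\epsilon$ and $\delta$ have $R\ge c_1(1/\epsilon+\log(1/\delta))-c_2$.*

*Proof:* Part (a) follows from Theorem 1, because $r_0=O(1)$ and $r_1=O(1/\epsilon)$. Paths are planar grids, so it suffices to prove (b) for grids. We let $\ell\to\infty$ and prove the two terms separately.

*The term $1/\epsilon$.* Inequality (10) holds with $\Delta=2d$. For two sensors at distance $2R+3$, the signs $\phi_i$ and $\phi_j$ are independent and have mean zero. They therefore differ with probability $1/2$. Cutting the lines parallel to one axis into stretches of this length gives $\mathbb Ev\ge m/(4(2R+3))$ for large $\ell$. Hence

$$2R+3\ge\frac{1-\lambda}{136\,d\,\epsilon}.$$

*The term $\log(1/\delta)$.* Put $\nu=(1-\lambda)/2$, and suppose that $\delta\le\lambda^2\nu^{2R+2}/2$. Choose $N$ straight segments of $R+2$ sensors each, pairwise more than $R$ hops apart. We can take $N$ proportional to $m$. Consecutive sensors of a segment have correlation $\nu$, and all other correlations vanish.

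Declare a uniformly random set of $N'=\lfloor N/(32(R+2))\rfloor$ segments *live*. The first sensor of each live segment has regressor one, and every other regressor is zero.

Let $\mathbf C'$ be the covariance of one segment and let $\mathbf P=(\mathbf C')^{-1}$. A fully active live segment contributes $P_{11}\in[1,1/\lambda]$ to $F$. Put $1/\gamma=N'P_{11}$, so that $k^*\le(R+2)N'$ and $\chi\le3$. If the last sensor of a live segment is inactive, its contribution drops by at least

$$\frac{P_{1,R+2}^2}{P_{R+2,R+2}}\ge\lambda\nu^{2R+2},$$

because $|P_{1,R+2}|=\nu^{R+1}/\det\mathbf C'$ and $\det\mathbf C'\le1$. A successful output loses at most $\delta N'/\lambda$ in total. It must therefore activate the last sensor of at least half of the live segments.

No last sensor is within $R$ hops of a first sensor. For fixed random bits and a fixed message, the set of segments whose last sensor is active thus does not depend on the instance. For success its size must be at most $2k^*+K\le N/8$. Such a set contains half of the live segments with probability at most $2^{N'}8^{-N'/2}=2^{-N'/2}$.

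The success probability is therefore at most $2^{B-N'/2}$, which tends to zero. This contradiction shows that $\delta>\lambda^2\nu^{2R+2}/2$, which is the second bound. ■

## V. Complexity Analysis

We count operations on real numbers and treat $\Delta,\lambda,\epsilon,r_0,r_1$ as constants. We assume that the network is connected, so that sums, maxima and broadcasts can run on a spanning tree. The computation of the partitions is a preprocessing step and is not counted.

LoSenSe makes $O(\log(1/\delta)\log^2m)$ calls to Proposition 3, and each call uses $O(n^4\log(m/\delta))$ network-wide operations. The total is $O(n^4\log^4(m/\delta))$, regardless of the magnitude and conditioning of the regressors.

The traffic on each link and the work of each ordinary sensor are polynomial in $n$ and $\log(m/\delta)$. The leader also solves convex programs with polynomially many variables in these parameters. In each call it collects the individual data of only $O(n^2)$ sensors. Table I summarizes the number of hops.

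**TABLE I:** Hops needed for (2), with bounded degrees, fixed $\lambda$ and $\delta\le\epsilon$

| Network family | Hops $R$ |
|---|---|
| Grids, planar graphs | $\Theta(1/\epsilon+\log(1/\delta))$ |
| Bounded density in $\mathbb R^d$ | $O(\epsilon^{-d}+\log(1/\delta))$ |
| Hyperfinite, closed under deleting nodes | $O_\epsilon(1)+O(\log(1/\delta))$ |
| Not hyperfinite | No fixed $R$ for small $\epsilon$, if $B=o(m)$ |

The constants are large, since each block enumerates up to $2^b$ activation patterns. Our results are theoretical, and we report no simulations.

## VI. Conclusions

For bounded-degree families closed under the removal of sensors, and noise satisfying (1), we have determined when local exchanges and a short broadcast suffice for near-optimal sensor selection. They suffice exactly on hyperfinite families. On grids and planar networks we have also found the required number of hops up to a constant factor, for $\delta\le\epsilon$. We have not determined the best dependence on $\lambda$ or the best constant in the additive term. Networks of unbounded degree also remain open.

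## APPENDIX A
## PROOF OF PROPOSITION 3

We assume that (6) is feasible and show that the procedure succeeds. In general, it reports failure if a step below cannot be carried out or if its output violates the stated bounds.

### A. Anchor Sensors

Put $\tau=\lambda\omega/(8\Delta b)$ and $h=\lceil4n/\tau\rceil$. We find a set $\Gamma$ of at most $h$ sensors such that $\mathbf M=\mathbf A_\Gamma^T\mathbf A_\Gamma$ is invertible and

$$\mathbf a_i^T\mathbf M^{-1}\mathbf a_i\le\tau\qquad\text{for all }i\notin\Gamma. \tag{11}$$

If $m\le h$, take $\Gamma=V$. Otherwise we use determinant exchange, as in [23]. Select $n$ rows by Gram–Schmidt with largest-residual pivoting, and add arbitrary sensors until there are $h$. While some sensor violates (11), add it, and then remove the member of smallest leverage. That leverage is at most $n/(h+1)\le\tau/4$, so $\det\mathbf M$ grows by a factor of at least $(1+\tau)(1-\tau/4)\ge1+\tau/2$.

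Let $d_1,\dots,d_n$ be the pivot lengths. Initially $\det\mathbf M\ge\prod_jd_j^2$. The $j$-th Gram–Schmidt coordinate of every row is at most $d_j$ in magnitude, so Hadamard's inequality always gives $\det\mathbf M\le h^n\prod_jd_j^2$. The search therefore ends after $O(n\log2n)$ steps.

From (11) and $\mathrm{MSE}(V)\ge\lambda\,\mathrm{tr}((\mathbf A^T\mathbf A)^{-1})$ we obtain

$$\mathbf A^T\mathbf A\preceq(m+1)\mathbf M,\qquad \mathrm{tr}(\mathbf M^{-1})\le(m+1)/\lambda. \tag{12}$$

Blocks that meet $\Gamma$ are *anchor blocks*, and the others are *ordinary*. For $\mathbf W\in\mathbb R^{m\times n}$, let $\mathcal T\mathbf W$ equal $\mathbf A_\Gamma\mathbf M^{-1}\mathbf A^T\mathbf W$ on $\Gamma$ and zero elsewhere. Then $\mathbf A^T\mathcal T\mathbf W=\mathbf A^T\mathbf W$. If $\mathbf W$ is supported on one ordinary block, (11) gives $\|\mathcal T\mathbf W\|_F^2\le b\tau\|\mathbf W\|_F^2$, and hence

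$$\|\mathcal T\mathbf W\|_{\hat{\mathbf C}}^2\le\frac\omega2\|\mathbf W\|_{\hat{\mathbf C}}^2. \tag{13}$$

### B. Dual Optimization

Put $\mathbf H(\mathbf X)=\mathbf M^{-1/2}(\mathbf I-\mathbf A^T\mathbf X)$ and $\rho=32\Delta/\xi$. Define

$$\mathcal L(\mathbf X;\boldsymbol\Theta,p)=Q(\mathbf X)+2\langle\boldsymbol\Theta,\mathbf H(\mathbf X)\rangle+p(\|\mathbf X\|_0-k),$$

and let $\mathcal D=\{(\boldsymbol\Theta,p):\|\boldsymbol\Theta\|_F\le\rho,\ 0\le p\le2\}$.

Given the prices $\boldsymbol\Lambda=\mathbf M^{-1/2}\boldsymbol\Theta$ and $p\ge0$, the minimization over $\mathbf X$ separates over the blocks. Each block enumerates its supports, solves a least squares problem for each, and breaks ties by a fixed rule. It needs only its own data and the rows of $\mathbf Y$ in and next to the block. We call the minimizer a *response*. One network-wide sum returns $Q(\mathbf X)$, $\|\mathbf X\|_0$ and $\mathbf A^T\mathbf X$. Feasibility of (6) implies that a response has $\mathcal L\le q$ at its own prices.

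Comparing a response with $\mathbf X=\mathbf 0$ gives

$$\lambda\|\mathbf X\|_F^2\le Q(\mathbf 0)+2\|\mathbf A\boldsymbol\Lambda\|_F\|\mathbf X\|_F,$$

where $Q(\mathbf 0)\le36\Delta/\lambda$. Together with (12), this shows that for prices within distance one of $\mathcal D$, the affine function $\mathcal L(\mathbf X;\cdot)$ has a gradient of norm at most some $L_0=(m/\xi)^{O(1)}$. We take $L_0\ge1$.

The leader runs the ellipsoid method [24] in dimension $n^2+1$, starting from the ball of radius $\rho+2$. A center outside $\mathcal D$ is separated from $\mathcal D$ directly. At a center inside $\mathcal D$, the leader broadcasts rounded prices that correspond to a point within $\xi/(8L_0)$ of the center, with $p\ge0$. Since $\|\mathbf M\|\le\chi$, (12) shows that $O(\log(m\chi/\xi))$ bits per entry suffice. The response has $\mathcal L\le q+\xi/8$ at the center, so the half-space $\{\mathcal L(\mathbf X;\cdot)\ge q+\xi/4\}$ excludes the center and provides a cut. If this half-space is empty, the leader stops at once.

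After $O(n^4\log(m/\xi))$ steps, the ellipsoid has smaller volume than a copy of $\mathcal D$ shrunk to diameter $\xi/(4L_0)$. Let $\mathbf X^1,\mathbf X^2,\dots$ be the responses found. Then

$$\max_{\mathcal D}\min_j\mathcal L(\mathbf X^j;\cdot)\le q+\xi/2.$$

Otherwise, shrinking $\mathcal D$ toward a maximizer would give such a copy that satisfies every cut.

By the minimax theorem there is a distribution $(\alpha_j)$ on the responses, which the leader can compute from the sums, with

$$\mathbb E\,Q(\mathbf X)+2\rho\|\mathbb E\,\mathbf H(\mathbf X)\|_F+2(\mathbb E\|\mathbf X\|_0-k)_+\le q+\xi/2\le2.$$

Thus $\mathbb E\|\mathbf X\|_0\le k+1$ and $\|\mathbb E\,\mathbf H(\mathbf X)\|_F\le1/\rho$.

Add $\mathbf A_\Gamma\mathbf M^{-1/2}\mathbb E\,\mathbf H(\mathbf X)$ to the rows in $\Gamma$ of every response. This makes the mean unbiased. The added matrix has Frobenius norm at most $1/\rho$, and $Q$ is a sum of squares with quadratic part at most $8\Delta\mathbf I$. Therefore the shifted responses satisfy

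$$\mathbb E\,Q\le\big(\sqrt{q+\xi/2}+\sqrt{8\Delta}/\rho\big)^2\le q+\xi.$$

### C. Primal Recovery

Write $Q=Q_0+\sum_{\mathcal B}Q_{\mathcal B}$. The sum runs over the ordinary blocks, and $Q_0$ contains the anchor blocks and the constant term. Replace the rows in the anchor blocks by their mean $\bar{\mathbf X}_0$, which does not increase the expected cost. Give each ordinary block its own distribution $w_{\mathcal B,j}$ on the responses, initially $\alpha_j$. A block is *fractional* if its distribution is not a point mass.

We first reduce the number of fractional blocks while preserving the $n^2+2$ totals

$$\sum_{\mathcal B,j}w_{\mathcal B,j}Q_{\mathcal B}(\mathbf X^j_{\mathcal B}),\qquad \sum_{\mathcal B,j}w_{\mathcal B,j}\|\mathbf X^j_{\mathcal B}\|_0,\qquad \sum_{\mathcal B,j}w_{\mathcal B,j}\mathbf A_{\mathcal B}^T\mathbf X^j_{\mathcal B}.$$

Index each block by its smallest sensor. The leader maintains intervals of indices on which the distribution is constant, starting with one interval. In each round it halves the fractional intervals and gathers the contribution of each half under each response.

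While more than $n^2+2$ intervals are fractional, there is a nonzero change of their positive probabilities that preserves the totals and the normalizations. The leader follows it until a probability vanishes. After $\lceil\log_2m\rceil$ rounds there are $O(n^2\log m)$ intervals, and at most $n^2+2$ blocks are fractional. Call the result $w^0$. The leader collects the data, the responses and the functions $Q_{\mathcal B}$ of these blocks, and likewise for the anchor blocks.

We finish by pipage rounding [25]. Let $\mathbf Z(w)$ have the rows $\mathbf Z_{\mathcal B}(w)=\sum_jw_{\mathcal B,j}\mathbf X^j_{\mathcal B}$ on the ordinary blocks. On the anchor blocks let it have the rows

$$\mathbf Z_0(w)=\bar{\mathbf X}_0-\sum_{\mathcal B}\mathcal T\big(\mathbf Z_{\mathcal B}(w)-\mathbf Z_{\mathcal B}(w^0)\big).$$

Then $\mathbf Z(w)$ is unbiased for every $w$. Define

$$\Phi(w)=Q_0(\mathbf Z_0(w))+\sum_{\mathcal B,j}w_{\mathcal B,j}Q_{\mathcal B}(\mathbf X^j_{\mathcal B})-\omega\|\mathbf Z(w)-\mathbf Y\|_{\hat{\mathbf C}}^2.$$

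We have $\Phi(w^0)\le q+\xi$. Convexity and (4) give $\Phi(w)\ge\|\mathbf Z(w)\|_{\mathbf C}^2$.

If two blocks are fractional, there is a nonzero direction in their positive probabilities that preserves the normalizations and the expected support size. Let $\mathbf W_1$ and $\mathbf W_2$ be the resulting changes of their rows. The quadratic coefficient of $\Phi$ along this line is

$$\|\mathcal T\mathbf W_1+\mathcal T\mathbf W_2\|_{\hat{\mathbf C}}^2-\omega\|\mathbf W_1\|_{\hat{\mathbf C}}^2-\omega\|\mathbf W_2\|_{\hat{\mathbf C}}^2,$$

which is nonpositive by (13). So $\Phi$ is concave on the line, and at one end of the feasible segment it is no larger than before. A further probability vanishes there. We repeat this until at most one block is fractional.

Set $\mathbf Z'=\mathbf Z(w)$. Let $S'$ consist of the anchor blocks, the last fractional block, and the supports of the responses chosen by the other blocks. Then $\mathbf Z'$ is unbiased and supported on $S'$, and

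$$\|\mathbf Z'\|_{\mathbf C}^2\le q+\xi,\qquad |S'|\le k+1+b(h+1).$$

The message lists the $O(n^2\log m)$ intervals with the rounded prices of their chosen responses. It also names the anchor blocks and the last fractional block, and gives their rows of $\mathbf Z'$ rounded to $O(\log(m/\xi))$ bits per entry. Let $\mathbf Y'$ be $\mathbf Z'$ with these rows rounded, so that $\|\mathbf Y'-\mathbf Z'\|_{\mathbf C}^2\le\xi$. Every other block recomputes its response from the prices, using rows within $r+1$ hops. The message has the stated length. ■
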